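# Convergence without averaging of inertial proximal splitting algorithms for monotone hierarchical equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study proximal splitting with square-summable steps for hierarchical equilibrium problems whose upper level is merely monotone. The classical theory gives only ergodic convergence in this setting. We consider all schemes that store finitely many points and combine them convexly. Under the usual qualification and geometric conditions, and for relatively compact iterates in a separable Hilbert space, such a scheme converges on every problem if and only if it converges on rotations of the plane. For the inertial algorithm of Mazgouri, Riahi and Théra, without relaxation or contraction, we reduce this test to the divergence of an explicit series. The test fails whenever the steps are nonincreasing, which disproves the nonergodic part of their weak convergence theorem. It succeeds for suitable alternating steps $r_k$ and inertial coefficients $\gamma_k\to1$. In arbitrary Hilbert spaces, under Lipschitz and quadratic growth assumptions and for regular alternating parameters, the exact condition for weak convergence on every problem is $\sum r_k^2/(1-\gamma_k)=\infty$. With strongly alternating steps and matching inertia, the usual conditions suffice.

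## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F,G:C\times C\to\mathbb R$ be monotone bifunctions. Put $\mathbf S_F=\{x\in C: F(x,y)\ge0\ \forall y\in C\}$. We consider the problem

$$\text{find }\bar x\in\mathbf S_F\text{ such that }G(\bar x,y)\ge0\quad\text{for all }y\in\mathbf S_F,\tag{HEP}$$

whose solution set is denoted by $\mathbf S$. Without its relaxation and contraction terms, the algorithm of Mazgouri, Riahi and Théra [1] reads

$$y_k=(1-\gamma_k)x_k+\gamma_kx_{k-1},\qquad x_{k+1}=J_{r_k}^{\lambda_kF}\circ J_{r_k}^G(y_k),\qquad\gamma_k\in[0,1].\tag{1}$$

We ask for which parameters the iterates themselves converge.

**Ergodic convergence.** Bruck [2] and Passty [3] proved weak convergence of weighted averages for explicit and splitting schemes with vanishing steps. Attouch, Czarnecki and Peypouquet [4] extended this theory to penalty schemes under a geometric summability condition, later adapted to operators [5] and bifunctions [6]. Recent work on hierarchical variational inequalities also uses averages when the upper level is merely monotone [7, 8].

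**Convergence of the iterates.** Two requirements conflict. Proximal steps damp rotations only when $\sum r_k^2=\infty$, the condition of Brézis and Lions [9], whereas the splitting error is controlled by $\sum r_k^2<\infty$. The usual remedies are a convex minimization problem at the upper level [4, 10], strong monotonicity [4], or a Tikhonov or Browder–Halpern term [11].

**Retarded inertia.** The inertial term in (1) has the opposite sign to that of Alvarez and Attouch [12]. Theorem 1 of [1] asserts weak convergence of $\{x_k\}$ for nondecreasing $\{\gamma_k\}$ and nonincreasing $\{r_k\}\in\ell^2\setminus\ell^1$. This is not correct. Take $C=\mathbb C$, $F=0$, $G(x,y)=\langle\mathrm ix,y-x\rangle$ and $\gamma_k=0$. If $x_1\neq0$, then $|x_k|$ has a positive limit, although $\mathbf S=\{0\}$.

Retarded inertia can nevertheless produce convergence. When $\gamma_k$ is close to 1, the even and odd iterates form two weakly coupled sequences. If the steps alternate, these sequences follow the same flow at different speeds, and their coupling removes oscillations.

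**Related ideas.** This mechanism is known for coupled oscillators as amplitude death [13]. Auxiliary copies have been used to stabilize saddle flows [14], and negative momentum [15] and double step sizes [16] have been used in smooth games. Our linear test is in the spirit of Dahlquist's equivalence theorem [17]. Random walks enter the analysis of Mann iterations in [18], and our series is analogous to the structure constants of [19]. Comparison with the continuous flow is a standard tool, surveyed in [20].

**Main contributions.**

- Sections 2 and 3 contain the preliminaries, the assumptions and a control lemma.
- Section 4 proves that, for relatively compact iterates in a separable space, planar rotations decide the convergence of every convex scheme with finite memory (Theorem 1). It makes the test explicit for (1) (Theorem 2).
- Section 5 removes compactness for alternating steps. Theorem 3 gives the exact condition for regular parameters under Lipschitz and quadratic growth assumptions. Theorem 4 needs only the usual assumptions on the problem.
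- Section 6 discusses particular cases.

## 2 Preliminaries

### 2.1 Basic assumptions on bifunctions

We use the following conditions:

(C1) $F(x,x)=0$, and $F(x,\cdot)$ is convex and lower semicontinuous;

(C2) $F(x,y)+F(y,x)\le0$;

(C3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$.

Under these conditions [21, 22], $\mathbf S_F=\{x\in C:F(y,x)\le0\ \forall y\in C\}$ is closed and convex. Moreover, for $x\in\mathcal H$ and $r>0$ there is a unique $z=J_r^F(x)\in C$ such that $rF(z,w)+\langle z-x,w-z\rangle\ge0$ for all $w\in C$. Equivalently,

$$\|z-w\|^2\le\|x-w\|^2-\|x-z\|^2+2rF(z,w)\quad\text{for all }w\in C.\tag{2}$$

### 2.2 The limit flow

Let $F,G$ satisfy (C1)–(C3), with $\mathbf S\ne\emptyset$. Define

$$Mp=\{q:\ G(p,w)\ge\langle q,w-p\rangle\ \ \forall w\in\mathbf S_F\}\quad(p\in\mathbf S_F),$$

and $Mp=\emptyset$ elsewhere. The restriction of $G$ to $\mathbf S_F$ has a resolvent, so $M$ is maximally monotone by Minty's theorem. Its set of zeros is $\mathbf S$.

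Let $M^0p$ be the element of least norm in $Mp$, and let $\Phi_t$ be the nonexpansive semigroup generated by $-M$. We recall three facts.

(F1) [23, Theorem 3.1] If $p\in\operatorname{dom}M$, its orbit is Lipschitz, $-\frac d{dt}\Phi_tp=M^0\Phi_tp$ almost everywhere, and $\|M^0\Phi_tp\|$ is nonincreasing.

(F2) [23, Proposition 3.6] A continuous curve $X$ is an orbit if and only if, for all $(p,q)\in\operatorname{gra}M$ and $s\le t$,
$$\|X(t)-p\|^2\le\|X(s)-p\|^2-2\int_s^t\langle q,X(u)-p\rangle\,du.\tag{3}$$
In particular, a $C^1$ orbit satisfies $-\dot X\in MX$ everywhere.

(F3) [24] The $\omega$-limit set of a relatively compact orbit consists of almost periodic orbits. On its closed convex hull, $\Phi$ acts as a group of affine isometries.

### 2.3 Auxiliary lemmas

We call $(z,a,b)$ a *circle of frequency* $\omega>0$ if $z\in\mathbf S$, $a\perp b$, and
$$\pm\omega b\in M(z\pm a),\qquad\mp\omega a\in M(z\pm b).$$
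Its *coordinate* is the affine function $\chi(x)=\langle x-z,a\rangle+\mathrm i\langle x-z,b\rangle$.

**Lemma 1** *Let $\Omega\subset\overline{\operatorname{dom}M}$ be nonempty, compact and positively invariant. If the coordinate of every circle vanishes on $\Omega$, then $\Omega\cap\mathbf S\ne\emptyset$.*

**Proof.** Let $\Omega_0\subset\Omega$ be the $\omega$-limit set of a point of $\Omega$, and suppose that some $x\in\Omega_0$ is not stationary. Write $\mathrm m$ for the mean value in $t$. By (F3), $z=\mathrm m(\Phi_tx)$ belongs to $\mathbf S$.

The almost periodic function $f(t)=\Phi_tx-z$ has a nonzero Fourier coefficient at some $\omega>0$. Put $a=\mathrm m(f(t)\cos\omega t)$ and $b=-\mathrm m(f(t)\sin\omega t)$. Then
$$z+a=\mathrm m\big((1+\cos\omega t)\Phi_tx\big)\in\overline{\operatorname{co}}\,\Omega_0 .$$
Since $\Phi_s$ is affine on this set, $\Phi_s(z+a)=z+a\cos\omega s-b\sin\omega s$. This orbit stays at a constant distance from $z$, so $a\perp b$ and $\|a\|=\|b\|>0$. By (F2), $(z,a,b)$ is a circle. But $\mathrm m(\operatorname{Re}\chi(\Phi_tx)\cos\omega t)=\|a\|^2>0$, a contradiction. ∎

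The second part of the next lemma is a form of an inequality of Plant [25].

**Lemma 2**

*(i) Let $p_0\in\operatorname{dom}M$, $a,b\in\mathcal H$, $h>0$ and $\varepsilon\in\mathbb R$. Suppose that every pair $(p,q)=(\Phi_tp_0,M^0\Phi_tp_0)$ with $0\le t\le h$ satisfies*
$$\|a-p\|^2\le\|b-p\|^2-\tfrac14\|a-b\|^2-2h\langle q,b-p\rangle+\varepsilon .$$
*Then $\|a-\Phi_hp_0\|^2\le\|b-p_0\|^2+\varepsilon+4h^2\|M^0p_0\|^2$.*

*(ii) If $\|\Phi_tx-x\|\le\Delta$ for $0\le t\le h$, then $p=(I+hM)^{-1}x$ satisfies $\|p-x\|\le2\Delta$ and $\|M^0p\|\le2\Delta/h$.*

**Proof.** (i) Let $\psi(t)=\|a-\Phi_tp_0\|^2-\|b-\Phi_tp_0\|^2$. By (F1),
$$\psi(h)-\psi(t)\le2h\|a-b\|\,\|M^0p_0\|\le\tfrac14\|a-b\|^2+4h^2\|M^0p_0\|^2.$$
Insert the hypothesis, average over $t\in[0,h]$, and use $\frac d{dt}\|b-p\|^2=2\langle q,b-p\rangle$.

(ii) Put $\varrho=\|x-p\|$. Inequality (3) with $q=(x-p)/h$ gives
$$2(\varrho^2-\varrho\Delta)\le\varrho^2-\|\Phi_hx-p\|^2\le2\varrho\Delta.$$
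Hence $\varrho\le2\Delta$, and $\|M^0p\|\le\|q\|=\varrho/h$. ∎

When $\gamma_k\in[0,1]$ and $\sum(1-\gamma_k)=\infty$, we set
$$\pi_k=1-\gamma_k+\gamma_k\gamma_{k+1}-\gamma_k\gamma_{k+1}\gamma_{k+2}+\cdots\in[0,1],\qquad\text{so that}\quad\pi_k=1-\gamma_k\pi_{k+1}.\tag{4}$$

**Lemma 3** *Let $\sum(1-\gamma_k)=\infty$. If $a_{k+1}\le(1-\gamma_k)a_k+\gamma_ka_{k-1}+e_k$ with $e_k\ge0$, then for every $n$,*
$$\limsup_k a_k\le\pi_na_n+(1-\pi_n)a_{n-1}+\sum_{k\ge n}e_k.$$
*If $\{\gamma_k\}$ is nondecreasing, then $\pi_k\ge1/2$.*

**Proof.** Let $\{b_k\}$ solve $b_{k+1}=(1-\gamma_k)b_k+\gamma_kb_{k-1}$ with data $a_{n-1},a_n$. Then $a_k\le b_k+\sum_{j\ge n}e_j$. The segments $[b_{k-1},b_k]$ are nested and shrink to a point, while $\pi_kb_k+(1-\pi_k)b_{k-1}$ is constant by (4). This proves the first claim.

For the second, the numbers $D_m=\gamma_k\cdots\gamma_{k+m-1}(1-\gamma_{k+m})$ are nonincreasing with sum 1, and $\pi_k=D_0+D_2+\cdots$. ∎

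## 3 Proximal splitting algorithms with memory

Fix $m\ge1$, row-stochastic $m\times m$ matrices $P_k$, steps $r_k^i\ge0$ and penalties $\lambda_k^i>0$.

**Algorithm (PSAM)**

(1i) Choose a starting index $n$ and points $x_n^1,\dots,x_n^m\in C$.

(2i) Set $y_k^i=\sum_jP_k(i,j)\,x_k^j$.

(3i) Set $x_{k+1}^i=J_r^{\lambda F}\circ J_r^G(y_k^i)$ with $(r,\lambda)=(r_k^i,\lambda_k^i)$. If $r_k^i=0$, set $x_{k+1}^i=y_k^i$.

Algorithm (1) is the case with stored points $(x_k,x_{k-1})$, matrix $P_k=\begin{pmatrix}1-\gamma_k&\gamma_k\\1&0\end{pmatrix}$ and steps $(r_k,0)$. Relaxation is an extra round with zero steps. Ishikawa-type variants and retarded inertia with several terms are also covered.

In the following assumptions, sums and infima range over all positive steps of the algorithm. We always assume:

(H1) $F$ and $G$ satisfy (C1)–(C3), and $\mathbf S\ne\emptyset$;

(H2) $\sum r^2<\infty$ and $\inf r\lambda>0$.

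We add one of two hypotheses. Here $G_p$ is $G(p,\cdot)$ extended by $+\infty$ outside $C$, and $\rho(x)=\operatorname{dist}(x,\mathbf S_F)$.

**(A)** The cone $\mathbb R_+(C-\mathbf S_F)$ is a closed subspace. For all $p\in\mathbf S_F$ and $v\in\mathcal N_{\mathbf S_F}(p)$, we have $\partial G_p(p)\ne\emptyset$ and
$$\sum r\,\sup_{x\in C}\{\langle v,x-p\rangle+\lambda F(x,p)\}<\infty .$$

**(B)** For some $\mu>0$, $F(x,p)\le-\mu\rho(x)^2$ for all $x\in C$ and $p\in\mathbf S_F$. The functions $G(p,\cdot)$ are Lipschitz on $C\cap B(p,1)$, uniformly for $p$ in bounded subsets of $\mathbf S_F$.

Hypothesis (A) collects the usual conditions. Its series is the Fitzpatrick condition of [6], recalled as condition (1) in [1].

**Lemma 4** *Assume (A) or (B). Then $\operatorname{dom}M=\mathbf S_F$. For a positive step, write $u=J_r^G(y)$, $x=J_r^{\lambda F}(u)$ and $\delta^2=\|y-u\|^2+\|u-x\|^2$.*

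*(i) For each $(p,q)\in\operatorname{gra}M$ there are numbers $e\ge0$, independent of $y$ and summable over the steps, such that*
$$\|x-p\|^2\le\|y-p\|^2-\tfrac12\delta^2-2r\langle q,y-p\rangle+e.\tag{5}$$

*(ii) Under (B), $M^0$ is bounded on bounded sets. For $(p,q)$ in a bounded set, one may take $e=Kr^2$ with a common $K$, and also subtract $\mu r\lambda\rho(x)^2$ from the right side of (5).*

*(iii) If $\delta\to0$ and $x\rightharpoonup\xi$ along a sequence of positive steps, then $\xi\in\mathbf S_F$.*

For a zero step, (5) holds with $\delta=e=0$.

**Proof.** By (2) and (C2),
$$\|x-p\|^2\le\|y-p\|^2-\delta^2-2rG(p,u)+2r\lambda F(x,p).$$

Under (A), the Attouch–Brézis theorem [26] gives $Mp=\partial G_p(p)+\mathcal N_{\mathbf S_F}(p)\neq\emptyset$. Choose a normal vector $v$ with $q-v\in\partial G_p(p)$. Then
$$-G(p,u)\le-\langle q,y-p\rangle+\langle v,x-p\rangle+\|q\|\|y-u\|+\|v\|\|u-x\|.$$
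Young's inequality yields (5) with
$$e=2r^2(\|q\|^2+\|v\|^2)+2r\sup_{x\in C}\{\langle v,x-p\rangle+\lambda F(x,p)\}.$$

Under (B), let $L$ be the Lipschitz constant. The convex function $G(p,\cdot)+L\|\cdot-p\|$ attains its minimum over $\mathbf S_F$ at $p$. The sum rule therefore gives an element of $Mp$ of norm at most $L$.

Put $L'=L+\|q\|$. Comparing a point with its projection on $\mathbf S_F$ shows that $G(p,\cdot)-\langle q,\cdot-p\rangle+L'\rho$ is nonnegative on $C\cap B(p,1)$. This function is convex and vanishes at $p$, so it is nonnegative on $C$. Hence
$$-G(p,u)\le-\langle q,y-p\rangle+\|q\|\|y-u\|+L'\|u-x\|+L'\rho(x).$$
Now use Young's inequality, including $2rL'\rho(x)\le\mu r\lambda\rho(x)^2+L'^2r^2/(\mu r\lambda)$, and (H2). This proves (i) and (ii).

For (iii), every $w\in C$ satisfies $F(w,x)\le\delta\|w-x\|/(r\lambda)\to0$. Weak lower semicontinuity gives $F(w,\xi)\le0$. ∎

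## 4 A necessary and sufficient condition for convergence

### 4.1 Reduction to planar rotations

Consider the recursion in $\mathbb C^m$
$$\zeta_{k+1}^i=\exp(-\mathrm i\omega r_k^i)\sum_jP_k(i,j)\,\zeta_k^j.\tag{6}$$
We say that the parameters *pass the rotation test* if, for every $\omega\ge0$, every starting index and all initial data, the components of $\zeta_k$ converge to a common limit, which is zero when $\omega>0$.

**Theorem 1**

*(i) Suppose that the parameters pass the rotation test, that $\mathcal H$ is separable, and that (A) or (B) holds. The iterates of (PSAM) are bounded. If they are relatively compact, in particular if $\dim\mathcal H<\infty$, then all stored points converge strongly to the same solution of (HEP).*

*(ii) If the test fails, this conclusion fails for some starting index and initial points, on a planar problem satisfying both (A) and (B).*

**Proof of (ii).** Take $C=\mathbb C$, $F=0$ and $G(x,y)=\langle\mathrm i\omega x,y-x\rangle$. A step is multiplication by $(1+\mathrm i\omega r)^{-1}$. For $\omega=0$ the algorithm is (6).

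For $\omega>0$ we have $\mathbf S=\{0\}$, and the multiplier differs from $\exp(-\mathrm i\omega r)$ by $O(r^2)$. Both recursions are nonexpansive in the maximum norm. Given a solution of (6), start the algorithm from $\zeta_n$ at index $n$. The two sequences stay uniformly within $o(1)$ of each other as $n\to\infty$. Thus, if the algorithm always converges to $0$, so does (6).

**Proof of (i).** Let $e_k$ denote the sum of the errors in (5) during round $k$. For $z\in\mathbf S$, the quantity $\max_i\|x_k^i-z\|^2$ increases by at most $e_k$ in that round. The iterates are therefore bounded.

**Step 1. A random path through the stored points.** By the test with $\omega=0$, the product $P_{l-1}\cdots P_n$ converges as $l\to\infty$ to a matrix with identical rows $\nu_n$, and $\nu_n=\nu_{n+1}P_n$. Kolmogorov's extension theorem gives random indices $\iota_k$ with laws $\nu_k$ such that
$$\mathbb P(\iota_k=j\mid\mathcal G_{k+1})=P_k(\iota_{k+1},j),\qquad\mathcal G_k=\sigma(\iota_k,\iota_{k+1},\dots).$$
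Put $\xi_k=x_k^{\iota_k}$, $\eta_k=y_k^{\iota_{k+1}}$ and $h_k=r_k^{\iota_{k+1}}$. Then $\eta_k=\mathbb E[\xi_k\mid\mathcal G_{k+1}]$, and $\xi_{k+1}$ is obtained from $\eta_k$ by a step of length $h_k$. Let $\delta_k$ be the value of $\delta$ for this step.

For $z\in\mathbf S$, set $\Delta_k=\|\eta_k-z\|^2-\|\xi_{k+1}-z\|^2$. By (5), $\Delta_k\ge\frac12\delta_k^2-e_k$. Also,
$$\mathbb E\|\xi_k-z\|^2-\mathbb E\|\xi_{k+1}-z\|^2=\mathbb E\|\xi_k-\eta_k\|^2+\mathbb E\Delta_k .$$
Consequently,
$$\sum_k\mathbb E\big(\|\xi_k-\eta_k\|^2+\delta_k^2+|\Delta_k|\big)<\infty.\tag{7}$$

A series of reversed martingale differences with summable variances converges almost surely. Indeed, Doob's inequality, applied backwards on each finite range of indices, gives the Cauchy criterion. Thus $\sum(\xi_k-\eta_k)$ converges almost surely. For each continuous affine map $\Lambda$ into a Hilbert space, so does
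$$\sum_k\big(\|\Lambda\xi_k\|^2-\|\Lambda\eta_k\|^2\big)=\sum_k\big(\|\Lambda\xi_k-\Lambda\eta_k\|^2+2\langle\Lambda\xi_k-\Lambda\eta_k,\Lambda\eta_k\rangle\big).\tag{8}$$

Choose a countable dense set $\mathcal D\subset\operatorname{gra}M$ containing a dense subset of $\mathbf S\times\{0\}$. Sum (5), use (8) with $\Lambda x=x-p$, and note that $\sum h_k\|\xi_k-\eta_k\|<\infty$ almost surely. It follows that, almost surely, for each $(p,q)\in\mathcal D$,
$$\|\xi_l-p\|^2\le\|\xi_n-p\|^2-2\sum_{k=n}^{l-1}h_k\langle q,\xi_k-p\rangle+o(1)\tag{9}$$
as $n\to\infty$, uniformly in $l\ge n$. By density, almost surely $\|\xi_k-z\|$ converges for every $z\in\mathbf S$.

**Step 2. The total step length is infinite.** Let $\zeta$ solve (6) with $\omega=1$ and $\zeta_n=(1,\dots,1)$. By induction,
$$\zeta_l^{\iota_l}=\mathbb E\Big[\exp\Big(-\mathrm i\sum_{k=n}^{l-1}h_k\Big)\,\Big|\,\mathcal G_l\Big].$$
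The event $N=\{\sum h_k<\infty\}$ belongs to every $\mathcal G_l$. Since $\zeta_l\to0$, we obtain $\mathbb E[\mathbf 1_N\exp(-\mathrm i\sum_{k\ge n}h_k)]=0$. Letting $n\to\infty$ gives $\mathbb P(N)=0$.

**Step 3. The coordinates of circles tend to zero.** Let $(z,a,b)$ be a circle of frequency $\omega$. Apply (5) at its four points. With a summable sequence $\{e_k\}$, and $\Delta_k$ taken at $z$, we obtain
$$2\,|\langle\xi_{k+1}-\eta_k,a\rangle-\omega h_k\langle\eta_k-z,b\rangle|\le\Delta_k+e_k,$$
$$2\,|\langle\xi_{k+1}-\eta_k,b\rangle+\omega h_k\langle\eta_k-z,a\rangle|\le\Delta_k+e_k.$$
By (7) and (H2), this means that
$$\chi(\xi_{k+1})=\exp(-\mathrm i\omega h_k)\,\chi(\eta_k)+\varepsilon_k,\qquad\sum\mathbb E|\varepsilon_k|<\infty .$$
Start (6) at index $n$ from $\zeta_n^i=\chi(x_n^i)$. Since $\chi(\eta_k)=\mathbb E[\chi(\xi_k)\mid\mathcal G_{k+1}]$, we have
$$\mathbb E|\chi(\xi_l)-\zeta_l^{\iota_l}|\le\sum_{k\ge n}\mathbb E|\varepsilon_k|.$$
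The test therefore gives $\mathbb E|\chi(\xi_l)|\to0$. By (8) with $\Lambda=\chi$ and the recursion above, $|\chi(\xi_l)|$ converges almost surely, and its limit must be zero.

The set of circles is a separable subset of $\mathcal H^3$, and the iterates are bounded. So, almost surely, $\chi(\xi_l)\to0$ for all circles at once.

**Step 4. The cluster set is invariant.** Fix a path with all the above properties, and let $\Omega$ be its compact set of cluster points. We have $\delta_k\to0$. Along a late run of zero steps, $\xi_k$ moves by $o(1)$, because $\sum(\xi_k-\eta_k)$ converges. Lemma 4(iii) thus gives $\Omega\subset\mathbf S_F$.

Put $\tau_l=\sum_{k<l}h_k$. If $n_j\to\infty$, $l_j\ge n_j$ and $\tau_{l_j}-\tau_{n_j}\to0$, then $\xi_{l_j}-\xi_{n_j}\to0$. To see this, pass to a subsequence with $\xi_{n_j}\to\xi\in\mathbf S_F$, and use (9) with $p$ arbitrarily close to $\xi$.

Now let $\xi_{n_j}\to\xi\in\Omega$. Define $X_j(t)=\xi_l$, where $l\ge n_j$ is the first index with $\tau_l\ge\tau_{n_j}+t$. These curves are asymptotically equicontinuous and take values in a compact set. A subsequence converges locally uniformly to a continuous curve $X$ in $\Omega$ with $X(0)=\xi$. By (9), $X$ satisfies (3) on $\mathcal D$, hence on $\operatorname{gra}M$. Therefore $\Phi_t\xi=X(t)\in\Omega$.

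By Step 3 and Lemma 1, $\Omega$ contains a solution. The distance to this solution converges, so the whole path converges to a point $\xi_\infty\in\mathbf S$.

**Step 5. Convergence of all stored points.** The limit $\xi_\infty$ is measurable for every $\mathcal G_l$. The convergence of $P_{l-1}\cdots P_n$ gives $\mathbb E[\xi_n\mid\mathcal G_l]\to\mathbb E\xi_n$ as $l\to\infty$. By Jensen's inequality,
$$\mathbb E\|\xi_\infty-\mathbb E\xi_n\|^2\le\mathbb E\|\xi_\infty-\xi_n\|^2\to0 .$$
Hence $\xi_\infty$ equals a constant $\bar x\in\mathbf S$ almost surely. Finally, iterating (5) at $(\bar x,0)$ gives, for each $i$,
$$\limsup_l\|x_l^i-\bar x\|^2\le\mathbb E\|\xi_n-\bar x\|^2+\sum_{k\ge n}e_k .$$
The right side tends to zero as $n\to\infty$. ∎

### 4.2 The explicit criterion

We return to (1), for which (6) becomes $\zeta_{k+1}=\exp(-\mathrm i\omega r_k)\big((1-\gamma_k)\zeta_k+\gamma_k\zeta_{k-1}\big)$. When $\sum(1-\gamma_k)=\infty$, define for $j<k$
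$$c_{jk}=\pi_{k+1}^2(1-\gamma_j)\,\gamma_{j+1}\cdots\gamma_k\,(1-\gamma_k),\qquad\ell_{jk}=r_j-r_{j+1}+\cdots\pm r_{k-1}.$$

**Theorem 2** *The parameters of (1) pass the rotation test if and only if $\sum(1-\gamma_k)=\infty$ and*
$$\Sigma(\omega):=\sum_{j<k}c_{jk}\,(1-\cos\omega\ell_{jk})=\infty\quad\text{for every }\omega>0 .$$

**Proof.** For $\omega=0$, the segments $[\zeta_{k-1},\zeta_k]$ are nested and their lengths are multiplied by $\gamma_k$. This case of the test is thus equivalent to $\sum(1-\gamma_k)=\infty$, which we now assume. Fix $\omega>0$.

**Step 1. An identity.** Put $v_k=\pi_k(1-\pi_k)$ and $b_k=\pi_{k+1}^2\gamma_k(1-\gamma_k)$. By (4), $v_k=b_k+\gamma_kv_{k+1}$, and so
$$\sum_{k>j}c_{jk}=(1-\gamma_j)v_{j+1}\le\tfrac14(1-\gamma_j).\tag{10}$$

By linearity, it suffices to consider initial data $(\zeta_{n-1},\zeta_n)$ with one zero entry. Let $A_k=|\zeta_k|^2$ and $B_k=\zeta_k\overline{\zeta_{k-1}}$. Then $B_n=0$, and
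$$A_{k+1}=(1-\gamma_k)^2A_k+\gamma_k^2A_{k-1}+2\gamma_k(1-\gamma_k)\operatorname{Re}B_k,$$
$$B_{k+1}=\exp(-\mathrm i\omega r_k)\big((1-\gamma_k)A_k+\gamma_k\overline{B_k}\big).$$
Define $\tilde B_n=0$ and $\tilde B_{k+1}=(1-\gamma_k)A_k+\gamma_k\tilde B_k$. Unrolling the last two recursions gives
$$b_k(\tilde B_k-\operatorname{Re}B_k)=\sum_{j=n}^{k-1}c_{jk}A_j(1-\cos\omega\ell_{jk}).$$
Set $Q_k=\pi_k^2A_k+(1-\pi_k)^2A_{k-1}+2v_k\tilde B_k\ge0$. Substitution using (4) gives $Q_k-Q_{k+1}=2b_k(\tilde B_k-\operatorname{Re}B_k)$. Therefore
$$Q_n-\lim_kQ_k=2\sum_{n\le j<k}c_{jk}A_j(1-\cos\omega\ell_{jk}).\tag{11}$$

**Step 2. Necessity.** Suppose $\Sigma(\omega)<\infty$. Choose $n$ such that the terms with $j\ge n$ have sum less than $1/8$. One of the data $(1,0)$ and $(0,1)$ gives $Q_n\ge1/4$. Since $A_j\le1$, (11) yields $\lim Q_k>0$. If $\zeta_k$ tended to zero, so would $\tilde B_k$ and $Q_k$. Hence the test fails.

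**Step 3. Sufficiency.** Suppose that $\zeta_k\not\to0$. The quantity $N_k=\pi_kA_k+(1-\pi_k)A_{k-1}$ satisfies
$$N_k-N_{k+1}=(1-\pi_k)(1-\gamma_k)|\zeta_k-\zeta_{k-1}|^2 .$$
By Lemma 3, $0<\limsup A_k\le\lim N_k$. Rescale so that $N_k\downarrow1$.

If $j$ is large and $A_j\le1/4$, then $A_{j-1}\ge1$ and $\pi_j\le1/2$. Thus $|\zeta_j-\zeta_{j-1}|\ge1/2$ and $1-\gamma_j\le8(N_j-N_{j+1})$. By (10), these indices $j$ make a finite contribution to $\Sigma(\omega)$. By (11), so do the indices with $A_j>1/4$. Hence $\Sigma(\omega)<\infty$. ∎

**Corollary 1** *The test fails in each of the following cases:*

*(i) $\{r_k\}$ is nonincreasing, whatever the sequence $\{\gamma_k\}\subset[0,1]$;*

*(ii) $\gamma_k<1$ for all $k$ and $\sum r_k^2/(1-\gamma_k)<\infty$, in particular when $\sup\gamma_k<1$.*

**Proof.** We may assume $\sum(1-\gamma_k)=\infty$. In case (i), $0\le\ell_{jk}\le r_j$, and (10) gives $\Sigma(\omega)\le\omega^2\sum r_j^2$.

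In case (ii), put $\kappa_i=1-\gamma_i$ and $K_{jk}=\sum_{i=j}^k\kappa_i$. Then $c_{jk}\le\kappa_j\kappa_k\exp(1-K_{jk})$ and $\ell_{jk}^2\le K_{jk}\sum_{i=j}^{k-1}r_i^2/\kappa_i$. Since $t\exp(-t)\le\exp(-t/2)$, comparison with an integral gives
$$\sum_{j\le i<k}\kappa_j\kappa_kK_{jk}\exp(-K_{jk})\le4\quad\text{for each }i.$$
Thus $\Sigma(\omega)\le6\omega^2\sum r_i^2/\kappa_i<\infty$. ∎

In particular, every parameter sequence allowed in [1, Theorem 1] has a tail that contradicts the nonergodic assertion of that theorem.

## 5 Weak convergence in arbitrary Hilbert spaces

In this section $\{x_k\}$ is generated by (1), and $d_k=x_k-x_{k-1}$. We write
$$E_k(p)=\pi_k\|x_k-p\|^2+(1-\pi_k)\|x_{k-1}-p\|^2 .$$

**Lemma 5** *Assume (A) or (B). Let $\{\gamma_k\}$ be positive and nondecreasing, with $\sum(1-\gamma_k)=\infty$. Then $\|x_k-z\|$ converges for each $z\in\mathbf S$, every weak cluster point lies in $\mathbf S_F$, and $\sum(1-\gamma_k)\|d_k\|^2<\infty$. Under (B), also $\sum\rho(x_k)^2<\infty$.*

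**Proof.** Expanding $\|y_k-p\|^2$ in (5) and using (4), we get
$$E_{k+1}(p)\le E_k(p)-\pi_{k+1}\big[\gamma_k(1-\gamma_k)\|d_k\|^2+\tfrac12\delta_k^2+2r_k\langle q,y_k-p\rangle-e_k\big].\tag{12}$$
Take $(p,q)=(z,0)$ and recall that $\pi_k\ge1/2$. Then $E_k(z)$ converges to some $E$, and $\sum[(1-\gamma_k)\|d_k\|^2+\delta_k^2]<\infty$. Lemma 3 gives $\limsup\|x_k-z\|^2\le E$, and $\pi_k\ge1/2$ then forces $\|x_k-z\|^2\to E$. The remaining claims follow from Lemma 4(ii) and (iii). ∎

### 5.1 The exact condition for regular alternating steps

Let $0<\theta<1$. Let $\{s_n\}$ and $\{\kappa_n\}$ be nonincreasing sequences in $(0,1)$ with
$$\sum s_n^2<\infty,\qquad\frac{s_n}{s_{n+1}}=1+O(\kappa_n),\qquad\frac{\kappa_n}{\kappa_{n+1}}=1+O(\kappa_n).$$
The last condition gives $1/\kappa_n=O(n)$, so $\sum\kappa_n=\infty$. Set
$$r_{2n}=(1+\theta)s_n,\qquad r_{2n+1}=(1-\theta)s_n,\qquad\gamma_{2n}=\gamma_{2n+1}=1-\kappa_n.\tag{13}$$

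**Theorem 3** *For the parameters (13), the following are equivalent:*

*(a) $\sum_k r_k^2/(1-\gamma_k)=\infty$;*

*(b) for every Hilbert space, every problem satisfying (B), every starting index and all initial points, $\{x_k\}$ converges weakly to a solution of (HEP);*

*(c) the parameters pass the rotation test.*

**Proof.** Theorem 1(ii) gives (b)⇒(c), and Corollary 1(ii) gives (c)⇒(a). Assume (a) and (B).

The comparison points below come from the iterates by projection on $\mathbf S_F$, by the flow and by resolvents of $M$. These maps are nonexpansive and fix $\mathbf S$. So all comparison points lie in one ball, on which $M^0$ is bounded and Lemma 4(ii) applies uniformly. The letter $K$ denotes constants independent of the indices.

**Step 1. Two comparisons with the flow.** Since $\|x_{k+1}-y_k\|^2\le2\delta_k^2$, inequality (5) and Lemma 2(i) give
$$\|x_{k+1}-\Phi_{r_k}p\|^2\le\|y_k-p\|^2+Kr_k^2.\tag{14}$$
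Put $X_k=\pi_kx_k+(1-\pi_k)x_{k-1}$. Then $E_k(p)-\|X_k-p\|^2$ does not depend on $p$. Moreover $\|y_k-X_k\|\le\|d_k\|$ and $X_{k+1}-X_k=\pi_{k+1}(x_{k+1}-y_k)$. Applying Lemma 2(i) to (12), with $a=X_{k+1}$ and $b=X_k$, gives
$$E_{k+1}(\Phi_{\pi_{k+1}r_k}p)\le E_k(p)+2r_k\|M^0p\|\,\|d_k\|+Kr_k^2.\tag{15}$$

**Step 2. Each block produces an approximate zero.** Partition the indices $n$ into consecutive blocks $I=[n_0,n_1)$ with $1\le\sum_I\kappa_n\le2$. Set
$$\ell_I=\sum_{n\in I}s_n,\qquad\varepsilon_I=\sum_{k=2n_0-1}^{2n_1}\big[(1-\gamma_k)\|d_k\|^2+r_k^2+\rho(x_k)^2\big].$$
By Lemma 5, $\sum_I\varepsilon_I<\infty$.

On any two consecutive blocks, $s_n$ and $\kappa_n$ vary by bounded factors. Hence $s_n\le K\ell_I\kappa_n$ on $I$, consecutive values of $\ell_I$ are comparable, and $\ell_I^2$ is comparable to $\sum_Is_n^2/\kappa_n$. In particular, (a) gives $\sum_I\ell_I^2=\infty$.

We claim that for each block there is $p\in\mathbf S_F$ with
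$$E_{2n_1}(p)\le K\varepsilon_I,\qquad\|M^0p\|^2\le K\varepsilon_I/\ell_I^2.\tag{16}$$
Write $\ell=\ell_I$ and $\varepsilon=\varepsilon_I$. Let $\Pi$ be the projection on $\mathbf S_F$, and put
$$f(t)=\Phi_{(1+\theta)t}\Pi x_{2n_0-1},\qquad g(t)=\Phi_{(1-\theta)t}\Pi x_{2n_0},\qquad t_n=\sum_{j=n_0}^{n-1}s_j .$$
We have $\|y_k-x_{k-1}\|=(1-\gamma_k)\|d_k\|$. By Cauchy–Schwarz, these numbers sum to at most $K\sqrt\varepsilon$ over the block. Iterating (14) separately along odd and even indices therefore gives
$$\|x_{2n-1}-f(t_n)\|+\|x_{2n}-g(t_n)\|\le K\sqrt\varepsilon\qquad(n_0\le n\le n_1).$$
The function $D=\|f-g\|$ is $K$-Lipschitz, and $s_n\le\sqrt\varepsilon$ on $I$. Thus
$$\frac1\ell\int_0^\ell D\le\frac1\ell\sum_Is_n\|d_{2n}\|+K\sqrt\varepsilon\le K\sqrt\varepsilon .$$

The two speeds now enter. For $t,u\ge0$,
$$\|\Phi_{2\theta u}\,g(t+u)-f(t+u)\|=\|\Phi_{(1+\theta)u}g(t)-\Phi_{(1+\theta)u}f(t)\|\le D(t).\tag{17}$$
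Let $w=g(\ell)$. If $t+u\le\ell$, then $w$ lies on the forward orbit of $g(t+u)$, so
$$\|\Phi_{2\theta u}w-w\|\le D(t)+D(t+u).$$
For $u\le\ell/2$, average over $t\in[0,\ell/2]$. This yields $\|\Phi_hw-w\|\le K\sqrt\varepsilon$ for $0\le h\le\theta\ell$.

Next choose $t\in[\ell/2,\ell]$ with $D(t)\le K\sqrt\varepsilon$. Then (17) with $u=\ell-t$ gives $\|f(\ell)-w\|\le K\sqrt\varepsilon$. So both $x_{2n_1-1}$ and $x_{2n_1}$ are within $K\sqrt\varepsilon$ of $w$. By Lemma 2(ii), $p=(I+\theta\ell M)^{-1}w$ satisfies (16).

**Step 3. Propagation to all iterates.** Number the blocks $I_1,I_2,\dots$, and let $\lfloor k/2\rfloor\in I_{m+1}$ with $m$ large. Let $n$ be the largest integer such that $T:=\sum_{i=n}^m\ell_{I_i}^2\ge1$. Then $n\to\infty$ as $k\to\infty$, and so $\bar\varepsilon_n:=\sum_{i\ge n}\varepsilon_{I_i}\to0$.

Some $i\in[n,m]$ satisfies $\varepsilon_{I_i}/\ell_{I_i}^2\le\bar\varepsilon_n/T$. The point $p$ given by (16) for this block has $\|M^0p\|^2\le K\bar\varepsilon_n/T$. Iterate (15) from the end of this block up to $k$, using (F1) and
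$$2r_j\|M^0p\|\,\|d_j\|\le(1-\gamma_j)\|d_j\|^2+\|M^0p\|^2\frac{r_j^2}{1-\gamma_j}.$$
The sum of $r_j^2/(1-\gamma_j)$ over this range is at most $KT$. We obtain a point $p_k$ on the orbit of $p$ with
$$E_k(p_k)+\|M^0p_k\|^2\le K\bar\varepsilon_n .$$
Thus $x_k-p_k\to0$ and $M^0p_k\to0$ strongly. By maximal monotonicity, every weak cluster point of $\{x_k\}$ belongs to $\mathbf S$. Lemma 5 and Opial's lemma give (b). ∎

**Corollary 2** *In (13), take $s_n=(n+2)^{-a}$ and $\kappa_n=(n+2)^{-b}$, where $1/2<a\le1$ and $b>0$. For any $\theta\in(0,1)$, the test is passed if and only if*
$$2a-1\le b\le1 .$$
*In this range, (1) converges weakly to a solution under (B), and converges to a solution in finite dimension under (A).*

**Proof.** For $b\le1$, apply Theorems 3 and 1. For $b>1$, apply Theorem 2. ∎

### 5.2 Convergence under the usual assumptions

If one of the two steps is negligible compared with the other, neither compactness nor (B) is needed.

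**Theorem 4** *Assume (A). Let $\{s_n\}\subset(0,1)$ be nonincreasing, with $\sum s_n=\infty$ and $\sum s_n^2<\infty$. Suppose that*
$$r_{2n}=s_n,\qquad0<r_{2n+1}=o(s_n),\qquad\gamma_{2n}=\gamma_{2n+1}=1-s_n .$$
*Then, in any real Hilbert space, the whole sequence $\{x_k\}$ converges weakly to a solution of (HEP).*

**Proof.** The iterates are bounded and $y_k=x_{k-1}+(1-\gamma_k)d_k$. So for each $(p,q)\in\operatorname{gra}M$, (5) gives
$$\|x_{k+1}-p\|^2\le\|x_{k-1}-p\|^2-2r_k\langle q,y_k-p\rangle+K(1-\gamma_k)\|d_k\|+e_k.\tag{18}$$
Put $t_n=\sum_{j<n}s_j$ and $W_n=\{j\ge n:t_j\le t_n+L_n\}$. By Lemma 5 and Cauchy–Schwarz, we may let $L_n\to\infty$ so slowly that
$$\sum_{j\in W_n}\big[s_j(\|d_{2j}\|+\|d_{2j+1}\|)+r_{2j+1}\big]\to0.\tag{19}$$

**Step 1. Convergence of local means.** Let $\bar x_n=\sum_{W_n}s_jx_{2j}\big/\sum_{W_n}s_j$. Sum (18) over $k=2j$ with $j\in W_n$, and use $\|y_{2j}-x_{2j}\|\le\|d_{2j}\|$. This gives $\limsup\langle q,\bar x_n-p\rangle\le0$.

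By maximality, all weak cluster points of $\{\bar x_n\}$ lie in $\mathbf S$. If $z,z'$ are two of them, then $\langle x_k,z-z'\rangle$ converges by Lemma 5, which forces $z=z'$. Hence $\bar x_n\rightharpoonup\bar x\in\mathbf S$.

**Step 2. The even iterates.** Fix $p\in\operatorname{dom}M$, and put $f_k=\langle x_k-\bar x,p-\bar x\rangle$. Summing (18) over odd $k$ and using (19), we get
$$\|x_{2l}-p\|^2\le\|x_{2n}-p\|^2+o(1)\quad\text{uniformly for }l\in W_n .$$
Since $\|x_k-\bar x\|$ converges, this reads $f_{2n}\le f_{2l}+o(1)$. Averaging over $l\in W_n$ and using Step 1 gives $\limsup f_{2n}\le0$.

**Step 3. The odd iterates.** Fix $\varepsilon>0$. Since $\sum s_j\|d_{2j}\|^2<\infty$, there are indices $l=l(n)\ge n$ with $t_l\le t_n+\varepsilon$ and $d_{2l}\to0$. Summing (18) over $k=2j$, $n\le j<l$, gives
$$f_{2n-1}\le f_{2l-1}+K\varepsilon+o(1)=f_{2l}+K\varepsilon+o(1).$$
As $\varepsilon$ is arbitrary, $\limsup f_k\le0$.

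Finally, any weak cluster point $\xi$ belongs to $\mathbf S_F=\operatorname{dom}M$. Taking $p=\xi$ yields $\|\xi-\bar x\|^2\le0$. ∎

## 6 Comments on particular cases

### 6.1 Minimization and fixed point problems

For $F(x,y)=\varphi(y)-\varphi(x)$, the first part of (B) is quadratic growth of $\varphi$.

For $F(x,y)=\langle x-Tx,y-x\rangle$ with $T:C\to C$ nonexpansive, we have $F(x,p)\le-\frac12\|x-Tx\|^2$ for $p\in\operatorname{Fix}T$. The first part of (B) then follows from the error bound $\operatorname{dist}(x,\operatorname{Fix}T)\le K\|x-Tx\|$.

### 6.2 Other splitting schemes

The proofs of Theorems 1(i) and 4 use only three properties of the problem: maximal monotonicity of an operator $M$ having a zero, inequality (5), and Lemma 4(iii) with $\overline{\operatorname{dom}M}$ in place of $\mathbf S_F$. They therefore cover the following steps.

**A. Passty's splitting.** Let $A,B$ be maximally monotone with $\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}B\ne\emptyset$, and suppose that $M=A+B$ has a zero. Take $u=(I+rA)^{-1}y$ and $x=(I+rB)^{-1}u$.

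For $q=a+b$ with $a\in Ap$ and $b\in Bp$, the calculation of Lemma 4 gives (5) with $e=2r^2(\|q\|^2+\|b\|^2)$. The other two properties hold because $M$ is maximal and $\overline{\operatorname{dom}M}=\overline{\operatorname{dom}A}\cap\overline{\operatorname{dom}B}$ [23, Corollary 2.7].

**B. Forward–backward steps.** Let $A$ be maximally monotone, everywhere defined and bounded on $C$. Suppose that $M=A+\mathcal N_{\mathbf S_F}$ has a zero and that the series in (A) converges. Take $u=y-ra$ with $a\in Ay$, and $x=J_r^{\lambda F}(u)$.

For $a'\in Ap$, monotonicity gives
$$\|u-p\|^2\le\|y-p\|^2-2r\langle a',y-p\rangle+r^2\|a\|^2,$$
and (5) follows as in Lemma 4. With $F=0$, we obtain weak convergence of the iterates of projected subgradient descent–ascent with the parameters of Theorem 4. No Lipschitz continuity or cocoercivity of $A$ is required.

## 7 Conclusion and perspectives

Under our assumptions, and for relatively compact iterates in a separable space, Theorems 1 and 2 determine all parameters for which (1) solves every monotone hierarchical problem without averaging. For regular alternating steps, retarded inertia replaces the Brézis–Lions series $\sum r_k^2$ by $\sum r_k^2/(1-\gamma_k)$. The new series can diverge while the splitting errors remain summable.

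Without compactness, we have proved convergence only for the parameter families of Section 5. We do not know whether the rotation test is sufficient for arbitrary parameters in that setting. Convergence rates also remain to be studied.
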